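# THE GRADIENT PROJECTION METHOD WITH ARMIJO STEPS CAN CONVERGE ROBUSTLY TO A SADDLE POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Gafni and Bertsekas proved that gradient projection with the Armijo rule along the projection arc has only stationary limit points, whatever the closed convex constraint set $X$. We ask whether, for generic problems, it also avoids saddle points, and show that on many sets it does not. Let $X\subset R^n$, $n\ge4$, have a $C^2$ boundary point at which the principal curvatures are not all equal. For every choice of the Armijo parameters we construct a quadratic objective for which the method converges to a nondegenerate saddle point from an open set of starting points. This behavior survives all sufficiently small $C^2$ perturbations of the objective and all sufficiently small changes of the parameters. For $n=3$ the same holds in a restricted parameter range. In these cases the Euclidean balls are the only compact convex bodies with $C^2$ boundary that admit no such persistent trap on their boundary. Methods that search along a line segment instead of the arc have no persistent trap at any $C^2$ boundary point.

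## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

in which $X\subset R^n$ is closed and convex with nonempty interior and $f:R^n\to R$ is of class $C^2$. Write $P$ for the Euclidean projection on $X$. The gradient projection method of Goldstein [3] and Levitin and Polyak [4] is the iteration

$$x_{k+1}=x_k(\alpha_k),\qquad\text{where } x(\alpha)=P[x-\alpha\nabla f(x)]. \tag{2}$$

The Armijo rule of Bertsekas [2] has parameters $s>0$ and $\beta,\sigma\in(0,1)$. It takes as $\alpha_k$ the largest $\alpha\in\{s,\beta s,\beta^2s,\dots\}$ such that†

$$f(x_k)-f[x_k(\alpha)]\ge\sigma\langle\nabla f(x_k),x_k-x_k(\alpha)\rangle. \tag{3}$$

The usual alternative to this search along the arc is a search along a segment,

$$x_{k+1}=x_k+t_k[x_k(s)-x_k],\qquad t_k\in(0,1]. \tag{4}$$

> † Our results also hold with $\sigma\|x_k-x_k(\alpha)\|^2/\alpha$ on the right of (3). This changes $\sigma S$ to $2\sigma S$ in (7), and the proofs use only that the coefficient of $S$ there is positive.

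Gafni and Bertsekas [1] showed that (2), (3) is well defined and that its limit points are stationary, with no condition on the geometry of $X$. They favored the arc over the segment because it tends to find the active constraints sooner (see also Calamai and Moré [5]). A stationary point need not be a local minimum, however. It is natural to ask whether saddle points can also be excluded for all $X$, at least for generic objectives and starting points.

The results for related methods suggest that they can. Lee et al. [6] proved that gradient descent with a small constant stepsize avoids strict saddles from almost every starting point. Davis and Drusvyatskiy [7] obtained a constrained version for (4) with suitable constant stepsizes. For semialgebraic problems their hypothesis on the saddles holds after almost every linear perturbation of $f$. The example of Nouiehed, Lee and Razaviyayn [8], in which gradient projection does converge to a saddle with positive probability, has a zero Lagrange multiplier and is therefore not generic. Without constraints, Muşat and Boumal proved avoidance for almost every initial stepsize, both for a modified Armijo rule whose stepsize eventually becomes constant [9] and for several preassigned schedules [10]. They point out in [9] that the unmodified rule lies outside the existing theory.

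We show that for (2), (3) the answer is negative. Convergence to a saddle can occur on an *open* set of objectives, parameters and starting points, so no genericity assumption on these data can exclude it. Among smooth compact bodies in dimension at least four, we determine exactly where this happens.

Call a boundary point $x^*$ of $X$ *smooth* if the boundary is a $C^2$ hypersurface near it. We then use orthonormal coordinates $x=(e,t)\in R^{n-1}\times R$ in which $x^*=0$ and $X$ is given locally by $t\ge\varphi(e)$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The principal curvatures at $x^*$ are the eigenvalues of the positive semidefinite matrix $\Sigma=\nabla^2\varphi(0)$. Put $F(e)=f(e,\varphi(e))$. We call $x^*$ a *nondegenerate saddle* if

$$\nabla f(x^*)=(0,\varepsilon)\ \text{ with }\varepsilon>0,\qquad K=\nabla^2F(0)\ \text{ is nonsingular and has a negative eigenvalue}. \tag{5}$$

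Such a point is stationary and satisfies strict complementarity, but it violates the second order necessary condition for a minimum.

Perturbations are measured by the $C^2$ norm $\|\cdot\|_{C^2}$ on a fixed closed ball $\mathcal B$ centered at $x^*$. When $X$ is bounded we take $\mathcal B\supset X$. Every $C^2$ function $\tilde f$ close to $f$ has a unique nondegenerate saddle $\tilde x^*$ close to $x^*$.

A nondegenerate saddle $x^*$ is a *trap* if, for every neighborhood $U$ of $x^*$, the boundary points whose iterates stay in $U$ and converge to $x^*$ do not form a set of surface measure zero. It is a *persistent trap* if $\tilde x^*$ is a trap for every $\tilde f$ sufficiently close to $f$.

**Proposition 1:** Let $x^*$ be a smooth boundary point of $X$ at which the principal curvatures are not all equal. Let $s>0$ and $\beta,\sigma\in(0,1)$, and assume that

$$n\ge4,\qquad\text{or}\qquad n=3\ \text{ and }\ 2(1-\sigma)(1+\beta)<1. \tag{6}$$

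Then there is a quadratic function $f$ with the following properties.

(a) The point $x^*$ is a persistent trap for (2), (3).

(b) There are $\rho>0$ and a nonempty relatively open set $G\subset X$ such that, whenever $\|\tilde f-f\|_{C^2}<\rho$ and $x_0\in G$, the method applied to $\tilde f$ converges to the saddle $\tilde x^*$ at a geometric rate. This remains true if at each iteration $s,\beta,\sigma$ are replaced by arbitrary values within $\rho$ of them.

**Proposition 2:** Under the hypotheses of Proposition 1, let $X$ be bounded and let $U$ be any open neighborhood of $x^*$. Then there is a $C^\infty$ function $f$ for which (a) holds and for which (b) holds with $X\setminus U$ in place of $G$.

**Proposition 3:** No smooth boundary point is a persistent trap, for any $f$, in either of the following situations.

(a) $X$ is a Euclidean ball and the method is (2), with any rule for choosing $\alpha_k>0$.

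(b) $X$ is arbitrary and the method is (4), with fixed $s$ and any rule for choosing $t_k$.

**Proposition 4:** Let $X$ be compact with $C^2$ boundary, and assume (6). The method (2), (3) has a persistent trap for some objective if and only if $X$ is not a Euclidean ball.

For $n\ge4$, Proposition 1 covers every ellipsoid other than a ball, the second order cone, the cone of positive semidefinite matrices, and the product of a disc with a box. For $n=2$ there are no traps, because (5) makes $x^*$ a strict local maximum of $f$ on the boundary and the method never increases $f$.

The objective in Proposition 1 is chosen after the parameters, and the radius $\rho$ produced by the proof may be very small. We do not determine the full parameter range for $n=3$. Proposition 3 says that a trap can be removed by an arbitrarily small perturbation; it does not assert avoidance for every $f$.

To describe the mechanism, let $s_1=s$, $s_2=\beta s$, $\tau=2(1-\sigma)$ and $S=\varepsilon\Sigma$. For $i=1,2$ define

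$$B_i=(s_i^{-1}I+S)^{-1},\qquad A_i=I-KB_i,\qquad Q_i(g)=\tau\langle g,B_ig\rangle+\langle B_ig,(\sigma S-K)B_ig\rangle. \tag{7}$$

To leading order, a step of size $s_i$ replaces $g=\nabla F(e)$ by $A_ig$, and it passes the test (3) when $Q_i(g)>0$. The matrix $B_i$ comes from the classical formula for the derivative of a projection (Holmes [11]).

Each $A_i$ has an eigenvalue greater than one. If $S$ is a multiple of the identity, the two matrices have the same eigenvectors. Otherwise they need not, and the test (3) can act as a feedback that switches between them so as to cancel the instability. Stabilization by switching and by quantized feedback are known ideas in control theory (Liberzon [12], Delchamps [13]). Here the switching law is imposed by the algorithm, and only $\varepsilon$ and $K$ are at our disposal.

For $\omega>0$, call $\{g_k\}\subset R^{n-1}$ an *$\omega$-sequence* if each step $k$ has a *type* $i\in\{1,2\}$ such that

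$$\|g_{k+1}-A_ig_k\|\le\omega\|g_k\|,\qquad
\begin{cases}Q_1(g_k)\ge-\omega\|g_k\|^2&\text{if } i=1,\\ Q_1(g_k)\le\omega\|g_k\|^2&\text{if } i=2.\end{cases} \tag{8}$$

Every finite $\omega$-sequence can be continued indefinitely. The next lemma reduces Proposition 1 to a statement about these sequences.

**Lemma 5:** Let $x^*$ be a nondegenerate saddle of $f$. Suppose there are an open cone $\mathcal C\subset R^{n-1}\setminus\{0\}$ and constants $\omega>0$, $M>0$, $\vartheta\in(0,1)$ such that:

(i) every $\omega$-sequence with $g_0\in\mathcal C$ satisfies $Q_2(g_k)>\omega\|g_k\|^2$ and $\|g_k\|\le M\vartheta^k\|g_0\|$ for all $k$;

(ii) some vector $\bar g$ satisfies $Q_1(\bar g)>0$ and $A_1\bar g\in\mathcal C$.

Then $f$ has properties (a) and (b) of Proposition 1. Here $\mathcal B$ may be any closed ball centered at $x^*$, and $G,\rho$ can be chosen so that all iterates and trial points lie in $\mathcal B$.

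**Proof:** Apply one trial step to $\tilde f$ at the boundary point $x=(e,\varphi(e))$, with stepsize $\alpha$ and test parameter $\tilde\sigma$. Put $\tilde F(e)=\tilde f(e,\varphi(e))$ and $g=\nabla\tilde F(e)$. The symbol $o(\cdot)$ refers to the joint limit $(e,\tilde f,\alpha,\tilde\sigma)\to(0,f,s_i,\sigma)$.

In this limit $x-\alpha\nabla\tilde f(x)$ tends to $(0,-s_i\varepsilon)$, which lies outside $X$ and projects to $0$. Hence the trial point is a boundary point $x^+=(e^+,\varphi(e^+))$ with $e^+\to0$. Let $d=e^+-e$. The vector $x^+-x+\alpha\nabla\tilde f(x)$ is orthogonal to the tangent space at $x^+$, which means that

$$d+[\varphi(e^+)-\varphi(e)]\nabla\varphi(e^+)+\alpha g+\alpha\,\partial_t\tilde f(x)[\nabla\varphi(e^+)-\nabla\varphi(e)]=0.$$

The second term is $o(\|d\|)$ and the last is $\alpha Sd+o(\|d\|)$. Therefore

$$d=-B_ig+o(\|g\|),\qquad \nabla\tilde F(e^+)=g+Kd+o(\|d\|)=A_ig+o(\|g\|). \tag{9}$$

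Taylor's formula, applied to $\tilde F$ and to $\varphi$, gives

$$\tilde f(x)-\tilde f(x^+)=-\langle g,d\rangle-\tfrac12\langle d,Kd\rangle+o(\|d\|^2),$$

$$\langle\nabla\tilde f(x),x-x^+\rangle=-\langle g,d\rangle-\tfrac12\langle d,Sd\rangle+o(\|d\|^2).$$

Together with (9) this yields

$$\tilde f(x)-\tilde f(x^+)-\tilde\sigma\langle\nabla\tilde f(x),x-x^+\rangle=\tfrac12Q_i(g)+o(\|g\|^2). \tag{10}$$

Choose $\rho_0>0$ so that the following hold when $\|e\|\le\rho_0$ and the objective and parameters are perturbed by at most $\rho_0$:

- The remainders in (9) are at most $\omega\|g\|$, and the remainder in (10) is at most $\frac12\omega\|g\|^2$.
- The point $x$ and both trial points lie in $\mathcal B$, and $\|d\|\le2s\|g\|$.
- The map $\nabla\tilde F$ is injective on $\|e\|\le\rho_0$ and has nonsingular Jacobian there.

Put $L=2sM/(1-\vartheta)$, and start the method at a boundary point for which

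$$g_0\in\mathcal C,\qquad\|e_0\|+L\|g_0\|<\rho_0. \tag{11}$$

We claim that the vectors $g_k=\nabla\tilde F(e_k)$ form an $\omega$-sequence and that $\|e_{k+1}-e_k\|\le2s\|g_k\|$. Suppose this is true for the first $k$ steps. By (i), $\|e_k-e_0\|\le L\|g_0\|$, so $\|e_k\|<\rho_0$. If the first trial at $x_k$ is accepted, (9) and (10) show that the step has type 1. If it is rejected, then $Q_1(g_k)\le\omega\|g_k\|^2$. The second trial is then accepted by (i) and (10), and the step has type 2. This proves the claim. By (i), $e_k$ converges geometrically to the zero $\tilde e$ of $\nabla\tilde F$, so $x_k\to\tilde x^*$.

For $\tilde f$ close enough to $f$ we have $\|\tilde e\|<\rho_0$. Since $\nabla\tilde F$ is a local diffeomorphism, every neighborhood of $\tilde e$ contains a nonempty open set of points satisfying (11). Their iterates satisfy $\|e_k-e_0\|\le L\|g_0\|$, which is arbitrarily small for $e_0$ near $\tilde e$. This proves (a).

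For (b), take a boundary point $\bar x$ near $x^*$ at which $\nabla F$ is a small positive multiple of $\bar g$. By (ii), (9) and (10), the first trial at $\bar x$ passes the test strictly and $\bar x(s)$ satisfies (11). Moreover $\bar x-s\nabla f(\bar x)\notin X$. These three conditions are preserved under small changes of the starting point within $X$, of the objective and of the parameters. After such changes $x_1$ is still a boundary point satisfying (11), and (b) follows. Q.E.D.

## 2. Proofs of Propositions 1–4

**Proof of Proposition 1:** Any $\varepsilon>0$ and any symmetric matrix $K$ are realized by the quadratic function

$$f(e,t)=\varepsilon t+\tfrac12\langle e,(K-\varepsilon\Sigma)e\rangle.$$

It is therefore enough to find $\varepsilon$ and a nonsingular indefinite $K$ to which Lemma 5 applies.

Let $v_1,\dots,v_{n-1}$ be orthonormal eigenvectors of $\Sigma$, numbered so that the first two eigenvalues satisfy $\kappa_1>\kappa_2$. Put $p=(v_1+v_2)/\sqrt2$ and $q=(v_1-v_2)/\sqrt2$. Then

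$$B_ip=\pi_i(p+h_iq),\qquad B_iq=\pi_i(h_ip+q), \tag{12}$$

where

$$\pi_i=\frac12\left[\frac1{s_i^{-1}+\varepsilon\kappa_1}+\frac1{s_i^{-1}+\varepsilon\kappa_2}\right],\qquad h_i=-\frac{\varepsilon(\kappa_1-\kappa_2)}{2s_i^{-1}+\varepsilon(\kappa_1+\kappa_2)}.$$

We have $\pi_1>\pi_2>0$. For $\varepsilon>0$ the number $h=h_1-h_2$ is nonzero, because the two curvatures differ.

**Case 1: $n\ge4$.**

The matrix $K$ will have a stiff direction $p$, a weakly unstable direction $q$, and a slowly converging direction $v_3$. The stiff component oscillates and triggers backtracking. We tune this oscillation near a resonance, where its average effect pushes the unstable component back toward zero.

*Choice of constants.* For a number $\lambda>0$ define

$$\mu_i=1-\lambda\pi_i,\qquad C_i=\tau\langle v_3,B_iv_3\rangle+\sigma\langle B_iv_3,SB_iv_3\rangle>0,$$

$$D_i=\lambda\pi_i^2-\tau\pi_i-\sigma\langle B_ip,SB_ip\rangle.$$

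When $\varepsilon=0$ and $\lambda=2/\pi_1$, we have $D_1/C_1=2/\tau-1>0$ and $D_2/C_2=2\beta/\tau-1$. Fix $\varepsilon>0$ so small that at $\lambda=2/\pi_1$ we still have $D_1>0$ and $D_2/C_2<D_1/C_1$. At this value of $\lambda$ we also have $\mu_1=-1$ and $|\mu_2|<1$.

Put $\mu=|\mu_1|$ and $\theta=(C_1/D_1)^{1/2}$. By continuity, and because $\mu_2$ vanishes for only one $\lambda$, there is $\lambda_1>2/\pi_1$ such that

$$\mu_1<-1,\qquad0<|\mu_2|<1,\qquad D_1>0,\qquad C_2-D_2\mu^2\theta^2>0\qquad\forall\,\lambda\in(2/\pi_1,\lambda_1]. \tag{13}$$

The sign of $\mu_2$ is constant on this interval. Choose a positive integer $j$, odd if $\mu_2<0$ and even otherwise, so large that

$$\eta=\mu_1^j\mu_2-1$$

is positive at $\lambda_1$. This polynomial in $\lambda$ is negative at $2/\pi_1$, so it changes sign at some $\lambda_0\in(2/\pi_1,\lambda_1)$. We take $\lambda$ close to $\lambda_0$, on the side where $\eta\mu_2<0$, and set

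$$\nu=|\eta|,\qquad\delta=\nu^4,\qquad\omega=\delta^3,\qquad\chi=(1-\mu_2)/\mu_2.$$

Note that $\chi\eta<0$. In the rest of Case 1, $O(\cdot)$ refers to $\lambda\to\lambda_0$, with constants independent of the $\omega$-sequence, and all assertions are for $\lambda$ sufficiently close to $\lambda_0$. The inequalities (13) hold with a uniform margin in this limit. Define

$$K=\lambda pp^T-\delta qq^T+\delta^2v_3v_3^T+\frac1{2s}\sum_{l=4}^{n-1}v_lv_l^T. \tag{14}$$

This matrix is nonsingular and indefinite.

*One step.* Write $g=c(ap+bq+v_3+r)$, with $r$ in the span of $v_4,\dots,v_{n-1}$. Replace $(a,b)$ by the coordinates

$$y=a+h_1b,\qquad z=h\,(b+\delta h_1a/\lambda).$$

Let $\mathcal R$ be the region

$$c>0,\qquad|y|\le\mu\theta+\nu,\qquad|z|\le2\nu^{3/2},\qquad\|r\|\le\delta.$$

In $\mathcal R$ we have $b=z/h+O(\delta)$, $a=y+O(\nu^{3/2})$ and $c\le\|g\|=O(c)$. By (8), (12) and (14), a step of type $i$ from a point of $\mathcal R$ gives

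$$\begin{aligned}
c^+&=c\,[1-\delta^2\langle v_3,B_iv_3\rangle+O(\delta^3)],& r^+&=(I-B_i/(2s))\,r+O(\delta^3),\\
a^+&=a-\lambda\pi_i(a+h_ib)+O(\delta^2),& b^+&=b+\delta\pi_i(h_ia+b)+O(\delta^2).
\end{aligned} \tag{15}$$

In the new coordinates this reads

$$\begin{aligned}
&\text{type 1:}&y^+&=\mu_1y+O(\delta),&z^+&=z+O(\delta\nu^{3/2}),\\
&\text{type 2:}&y^+&=\mu_2y+(1-\mu_2)z+O(\delta),&z^+&=z-\delta\pi_2h^2y+O(\delta\nu^{3/2}).
\end{aligned} \tag{16}$$

The vector $v_3$ is a common eigenvector of $S$, $K$ and $B_i$. Hence in $\mathcal R$

$$Q_i(g)=c^2\,[C_i-D_iy^2+O(\nu^{3/2})]. \tag{17}$$

By (13) and (17), $Q_2(g)>\omega\|g\|^2$ throughout $\mathcal R$. By (8) and (17),

$$\text{type 1 requires }|y|\le\theta+O(\nu^{3/2}),\qquad\text{type 2 requires }|y|\ge\theta-O(\nu^{3/2}). \tag{18}$$

The eigenvalues of $B_i$ lie in $(0,s]$, so (15) preserves $c>0$ and $\|r\|\le\delta$. By (16), (18) and $|\mu_2|<1$, the bound on $|y|$ is preserved as well. An $\omega$-sequence can therefore leave $\mathcal R$ only by violating the bound on $z$.

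*One cycle.* A *cycle* consists of a step of type 2 and all the steps of type 1 that immediately follow it. Within $\mathcal R$, the first step of a cycle leaves $|y|\ge|\mu_2|\theta/2$, and each later step multiplies $|y|$ by $\mu+O(\delta)$. By (18), the length of a cycle is thus bounded by a constant for as long as the sequence stays in $\mathcal R$.

Suppose that an $\omega$-sequence begins a cycle at a point of $\mathcal R$ with $|z|\le\nu^{3/2}$, and let $N=\lceil\nu^{-2}\rceil$. We show that it remains in $\mathcal R$ for $N$ cycles and then again has $|z|\le\nu^{3/2}$.

Each step from $\mathcal R$ changes $z$ by $O(\delta)$. Up to the end of the $N$ cycles or the first exit from $\mathcal R$, whichever is earlier, the total change is $O(N\delta)=O(\nu^2)$. Hence there is no exit during these cycles.

Let $Y_l,Z_l$ be the values of $y,z$ at the start of cycle $l$, for $0\le l\le N$, and let $j_l$ be the number of type 1 steps in that cycle. We have

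$$Z_l=Z_0+O(\nu^2),\qquad\theta-\nu\le|Y_l|\le\mu\theta+\nu. \tag{19}$$

From (16) and $\mu_1^j\mu_2=1+\eta$ we obtain, for $l<N$,

$$Y_{l+1}=\mu_1^{\,j_l-j}\,\hat Y_l,\qquad\hat Y_l=Y_l+\eta Y_l+\chi Z_l+O(\nu^2), \tag{20}$$

$$Z_{l+1}=Z_l-\delta\pi_2h^2Y_l+O(\delta\nu^{3/2}). \tag{21}$$

*Averaging over $N$ cycles.* On the set $J=\{y:\theta\le|y|\le\mu\theta\}$ define

$$\Psi(y)=y-\tfrac12(1+\mu)\theta\,\mathrm{sgn}\,y.$$

Then $\Psi(\theta)=\Psi(-\mu\theta)$ and $\Psi(-\theta)=\Psi(\mu\theta)$. Since $\mu_1=-\mu$, the function $\Psi$ extends to a locally Lipschitz function on $R\setminus\{0\}$ with $\Psi(\mu_1y)=\Psi(y)$. Thus $\Psi(Y_{l+1})=\Psi(\hat Y_l)$, whatever the value of $j_l$.

Call $l$ *regular* if $Y_l$ and $\hat Y_l$ lie in the same component of $J$. By (20),

$$\Psi(Y_{l+1})-\Psi(Y_l)=\eta Y_l+\chi Z_l+\begin{cases}O(\nu^2)&\text{if $l$ is regular},\\O(\nu)&\text{otherwise}.\end{cases} \tag{22}$$

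To count the irregular indices, regard $\log(|Y_l|/\theta)$ as a point of the circle of length $\log\mu$. In each cycle this point moves by

$$\log|\hat Y_l/Y_l|=\eta+O(\nu^{3/2}).$$

It therefore always moves in the same direction, by an amount between $\nu/2$ and $2\nu$. By (19) and (20), $l$ can be irregular only when the point is within $O(\nu)$ of zero. This happens $O(1)$ times per revolution, and there are $O(N\nu)=O(1/\nu)$ revolutions.

Summing (22) over $0\le l<N$ now gives

$$\eta\sum_lY_l+\chi\sum_lZ_l=O(1).$$

By (19), $\sum_lZ_l=NZ_0+O(1)$. Since $\chi\eta<0$, it follows that

$$\sum_lY_l=\frac{|\chi|N}{\nu}Z_0+O(1/\nu).$$

We substitute this into the sum of (21) and use $\delta=\nu^4$ to obtain

$$Z_N=\left(1-\pi_2h^2|\chi|\,N\nu^3\right)Z_0+O(\nu^3). \tag{23}$$

Here $\nu\le N\nu^3\le2\nu$, and $\pi_2h^2|\chi|$ tends to a positive limit. For some constant $\gamma>0$ we therefore have

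$$|Z_N|\le\nu^{3/2}-\gamma\nu^{5/2}+O(\nu^3)\le\nu^{3/2}.$$

The argument can now be repeated for the next $N$ cycles, and so on. The sequence never leaves $\mathcal R$.

*Application of Lemma 5.* Put $\bar y=(1+\mu)\theta/2$, and let $\mathcal C$ be the open cone

$$c>0,\qquad|y-\bar y|<(\mu-1)\theta/4,\qquad|z|<\nu^{3/2},\qquad\|r\|<\delta.$$

By (18), an $\omega$-sequence starting in $\mathcal C$ begins with a step of type 2, so it stays in $\mathcal R$. There $Q_2(g)>\omega\|g\|^2$, and by (15) the coordinate $c$ decreases geometrically. Since $c\le\|g\|=O(c)$, this gives (i).

For (ii), let $\bar g$ have coordinates $c=1$, $y=\b y/\mu_1$, $z=0$, $r=0$, where $\b y$ stands for $\bar y$. Then $|y|=(1+\mu)\theta/(2\mu)<\theta$, so $Q_1(\bar g)>0$ by (17). By (15) and (16), $A_1\bar g\in\mathcal C$. Fixing one $\lambda$ close enough to $\lambda_0$ completes Case 1.

**Case 2: $n=3$ and $\tau(1+\beta)<1$.**

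Now $O(\cdot)$ refers to $\varepsilon\to0$, and we take $\omega=\varepsilon^4$. Put

$$\kappa=\tfrac12(\kappa_1-\kappa_2),\qquad\mu_i=1-\tau s_i/s,\qquad y_i=ss_i/\tau.$$

Then $0<\mu_1<\mu_2<1$ and $y_1>y_2$, and the hypothesis says that $1-\mu_1<\mu_2$. Choose $\xi^*\in(1-\mu_1,\mu_2)$, and then $\zeta>0$ such that

$$\xi^*/\mu_2<1-\zeta,\qquad(1-\xi^*)/\mu_1<1-\zeta. \tag{24}$$

In particular $\zeta<\xi^*<1-\zeta$. Define

$$K=\lambda pp^T-\varepsilon qq^T,\qquad g(\xi)=p+\kappa\varepsilon^2[y_2+\xi(y_1-y_2)]\,q.$$

By (12), $\pi_i=s_i+O(\varepsilon)$ and $h_i=-s_i\kappa\varepsilon+O(\varepsilon^2)$. Hence

$$Q_1(g(\xi^*))=\tau s+O(\varepsilon)-\lambda[s^2+O(\varepsilon)],$$

where the remainders do not depend on $\lambda$. We choose $\lambda$ so that this expression vanishes. Then $\lambda=\tau/s+O(\varepsilon)$, and $K$ is nonsingular and indefinite.

Since $\langle p,Sq\rangle=\kappa\varepsilon$, the symmetric bilinear form of $Q_1$ takes at $(p,q)$ the value

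$$\pi_1h_1(\tau-\lambda\pi_1+\varepsilon\pi_1)+\sigma\langle B_1p,SB_1q\rangle=\sigma s^2\kappa\varepsilon+O(\varepsilon^2).$$

It follows that for $\xi\in[0,1]$

$$Q_1(g(\xi))=2\sigma s^2\kappa^2(y_1-y_2)\,\varepsilon^3\,[\xi-\xi^*+O(\varepsilon)],$$

$$Q_2(g(\xi))=\tau s_2(1-\beta)+O(\varepsilon). \tag{25}$$

A step of type $i$ takes $c(p+\kappa\varepsilon^2yq)$ to a vector of the same form, with

$$c^+=c\,[\mu_i+O(\varepsilon)],\qquad y^+=\frac{y-s_i^2}{\mu_i}+O(\varepsilon)=y_i+\frac{y-y_i}{\mu_i}+O(\varepsilon).$$

In terms of $\xi$, relations (8) and (25) therefore give

$$\begin{aligned}
&\text{type 1:}&\xi&\ge\xi^*-O(\varepsilon),&1-\xi^+&=(1-\xi)/\mu_1+O(\varepsilon),\\
&\text{type 2:}&\xi&\le\xi^*+O(\varepsilon),&\xi^+&=\xi/\mu_2+O(\varepsilon).
\end{aligned}$$

By (24), for small $\varepsilon$ both types keep $\xi$ in the interval $(\zeta,1-\zeta)$. The open cone

$$\mathcal C=\{c\,g(\xi):c>0,\ \zeta<\xi<1-\zeta\}$$

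is thus invariant. On it $c$ decreases geometrically and $Q_2(g)>\omega\|g\|^2$, which is (i). Condition (ii) holds with $\bar g=g(\xi)$ for any fixed $\xi\in(\xi^*,1-\zeta)$ and small $\varepsilon$. Q.E.D.

**Proof of Proposition 2:** Let $f_0$ be the quadratic function just constructed. Apply Lemma 5 to $f_0$ with a closed ball $\mathcal B_0\subset U$ centered at $x^*$, and choose a point $\bar x$ in the resulting set $G\subset\mathcal B_0$. Let $\psi$ be a $C^\infty$ function that equals $1$ near $\mathcal B_0$ and has compact support in $U$. Define

$$f(x)=\psi(x)f_0(x)+[1-\psi(x)]\left(m+\frac{\|x-\bar x\|^2}{2s}\right),\qquad m=1+f_0(\bar x)+\frac{(\mathrm{diam}\,X)^2}{s}.$$

Property (a) is local, so it passes from $f_0$ to $f$. For $x_0\in X\setminus U$ we have $\nabla f(x_0)=(x_0-\bar x)/s$. The first trial point is therefore $\bar x$, and it passes the test (3) with a margin of at least $1$.

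The set $X\setminus U$ is compact. Hence after any sufficiently small perturbation of the objective and the parameters, the first trial is still accepted and $x_1\in G$ for all such $x_0$. From then on the iterates and trial points stay in $\mathcal B_0$, and Lemma 5 applies. Q.E.D.

**Proof of Proposition 3:** Let $x^*=0$ be a nondegenerate saddle of $f$. Suppose that $\hat f$ is $C^2$ near $0$ and has the same second order Taylor polynomial as $f$ there. Let $\psi$ be a smooth cutoff function equal to $1$ near $0$. The functions $f(x)+\psi(x/R)[\hat f(x)-f(x)]$ agree with $\hat f$ near $0$ and converge to $f$ in $C^2$ as $R\to0$. It thus suffices to find such an $\hat f$ for which $0$ is not a trap.

(a) Let $X$ have radius $R$, so that $\varphi(e)=R-(R^2-\|e\|^2)^{1/2}$ and $\Sigma=I/R$. Put $H=K-(\varepsilon/R)I$ and

$$\hat f(e,t)=f(0)+\varepsilon t+\tfrac12\langle e,He\rangle+[t-\varphi(e)]\langle b,e\rangle+\tfrac12b_0[t-\varphi(e)]^2,$$

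where $b=\partial_t\nabla_ef(0)$ and $b_0=\partial_t^2f(0)$. On the boundary,

$$\nabla\hat f=(He,\varepsilon)+\langle b,e\rangle(-\nabla\varphi(e),1).$$

Let $u$ be a unit vector with $Ku=-\nu u$ and $\nu>0$, and put $y=\langle u,e\rangle$. As a boundary point $x$ tends to $0$, the $u$-component of $\nabla\hat f(x)$ equals $-[\nu+\varepsilon/R+o(1)]y$.

For every $\alpha>0$ the point $x-\alpha\nabla\hat f(x)$ lies outside $X$, at distance at most $R+\alpha[\varepsilon+o(1)]$ from the center. The next iterate is therefore on the boundary and satisfies

$$|y^+|\ge\frac{1+\alpha[\nu+\varepsilon/R+o(1)]}{1+\alpha[\varepsilon/R+o(1)]}\,|y|\ge|y|,$$

where the $o(1)$ terms do not depend on $\alpha$. A sequence that starts on the boundary, stays near $0$ and converges to $0$ must then start with $y=0$. Such points form a set of surface measure zero.

(b) Near $(0,-s\varepsilon)$ the projection is determined by the orthogonality condition used in Lemma 5. By the implicit function theorem it is of class $C^1$ there, with derivative $D=\mathrm{diag}((I+sS)^{-1},0)$ at that point.

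The map $x\mapsto x(s)$ therefore has the derivative $D[I-s\nabla^2f(0)]$ at $0$. This matrix is block triangular, with diagonal blocks $I-B_1K$ and $0$. Since $B_1K$ is similar to $B_1^{1/2}KB_1^{1/2}$, the derivative has an eigenvalue $\Lambda>1$. Let $\ell$ be a corresponding unit left eigenvector. Then $D\ell\ne0$, so $\langle\ell,D\ell\rangle>0$ and $\ell$ is not normal to the boundary at $0$.

By the implicit function theorem, the equation

$$\langle\ell,P[x'-s\nabla f(x')-s\,w(x')\ell]\rangle=0,\qquad x'\in\ell^\perp,$$

defines near $0$ a $C^1$ function $w$ with $w(0)=0$. The eigenvector relation gives $\nabla w(0)=0$.

We extend $w$ in the standard way. Let $\varrho$ be a smooth, compactly supported probability density on $\ell^\perp$, and put

$$W(x'+y\ell)=y\int w(x'+y\xi)\varrho(\xi)\,d\xi.$$

Integration by parts gives

$$\nabla_{x'}W=-\int w(x'+y\xi)\nabla\varrho(\xi)\,d\xi,\qquad\partial_yW=\int w(x'+y\xi)[\varrho-\mathrm{div}(\xi\varrho)]\,d\xi.$$

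Hence $W$ is $C^2$ near $0$, vanishes to second order at $0$, and satisfies $\nabla W=w\ell$ on $\ell^\perp$.

For $\hat f=f+W$, the $C^1$ function $\langle\ell,x(s)\rangle$ vanishes on $\ell^\perp$ near $0$ and has gradient $\Lambda\ell$ at $0$. Thus

$$\langle\ell,x(s)\rangle=[\Lambda+o(1)]\langle\ell,x\rangle.$$

Near $0$, iteration (4) therefore never decreases $|\langle\ell,x\rangle|$. A sequence that stays near $0$ and converges to it must start in $\ell^\perp$, and near $0$ this hyperplane meets the boundary in a set of surface measure zero. Q.E.D.

**Proof of Proposition 4:** A ball has no persistent trap, by Proposition 3(a). Conversely, suppose that $X$ has no persistent trap for any objective. By Proposition 1, at each boundary point all principal curvatures have a common value $\kappa$. It is classical that $X$ is then a ball, and we recall an argument that needs only $C^2$ regularity.

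In a graph chart $x=(e,\varphi(e))$ over a cube, the outward unit normal $\mathbf n$ satisfies $\partial_i\mathbf n=\kappa\,\partial_ix$. Hence $\partial_i\mathbf n_l=\kappa\delta_{il}$ for $i,l\le n-1$, so $\mathbf n_l$ depends on $e_l$ alone. Then $\kappa=\partial_1\mathbf n_1=\partial_2\mathbf n_2$ depends on $e_1$ alone and also on $e_2$ alone, and is therefore constant on the cube.

Thus $\kappa$ and $\mathbf n-\kappa x$ are locally constant, and hence constant on the connected boundary. The normal of a compact body is not constant, so $\kappa\ne0$. The boundary is then a sphere of radius $1/\kappa$. Q.E.D.

## References

[1] Gafni, E.M., and Bertsekas, D.P., "Convergence of a Gradient Projection Method", Report LIDS-P-1201, Massachusetts Institute of Technology, 1982.

[2] Bertsekas, D.P., "On the Goldstein-Levitin-Polyak Gradient Projection Method", IEEE Trans. on Automatic Control, Vol. 21, 1976, pp. 174-184.

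[3] Goldstein, A.A., "Convex Programming in Hilbert Space", Bull. Amer. Math. Soc., Vol. 70, 1964, pp. 709-710.

[4] Levitin, E.S., and Polyak, B.T., "Constrained Minimization Methods", USSR Comput. Math. and Math. Phys., Vol. 6, No. 5, 1966, pp. 1-50.

[5] Calamai, P.H., and Moré, J.J., "Projected Gradient Methods for Linearly Constrained Problems", Mathematical Programming, Vol. 39, 1987, pp. 93-116.

[6] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B., "First-Order Methods Almost Always Avoid Strict Saddle Points", Mathematical Programming, Vol. 176, 2019, pp. 311-337.

[7] Davis, D., and Drusvyatskiy, D., "Proximal Methods Avoid Active Strict Saddles of Weakly Convex Functions", Foundations of Computational Mathematics, Vol. 22, 2022, pp. 561-606.

[8] Nouiehed, M., Lee, J.D., and Razaviyayn, M., "Convergence to Second-Order Stationarity for Constrained Non-Convex Optimization", arXiv:1810.02024, 2018.

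[9] Muşat, A.-A., and Boumal, N., "Gradient Descent Avoids Strict Saddles with a Simple Line-Search Method Too", arXiv:2507.13804, 2025.

[10] Muşat, A.-A., and Boumal, N., "A Non-Autonomous Center-Stable Set Theorem for Saddle Avoidance in Optimization", arXiv:2603.02782, 2026.

[11] Holmes, R.B., "Smoothness of Certain Metric Projections on Hilbert Space", Trans. Amer. Math. Soc., Vol. 184, 1973, pp. 87-100.

[12] Liberzon, D., Switching in Systems and Control, Birkhäuser, Boston, 2003.

[13] Delchamps, D.F., "Stabilizing a Linear System with Quantized State Feedback", IEEE Trans. on Automatic Control, Vol. 35, 1990, pp. 916-924.
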